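# Metropolis-Hastings Sampling of Phylogenetic Networks: Rapid Mixing in Spite of Symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Metropolis-Hastings sampler for leaf-labelled phylogenetic networks must be corrected by the sizes of automorphism groups. These groups can be exponentially large, so the correction could trap the sampler among symmetric networks. We prove that this does not happen for any target distribution that changes by a bounded factor per move: the correction increases the relaxation time by at most a polynomial factor. Under every such target, the probability of a non-trivial symmetry tends to zero as the networks grow. This disproves a conjecture of van Iersel, Janssen, Jones, Murakami and Reichling. We then show that their corrected chain reaches the uniform distribution in polynomial time from every starting network, for all numbers of leaves and reticulations and for five standard move types. Finally, we let the number of reticulations vary. For priors on that number, we determine the relaxation time up to a polynomial factor. It is polynomial for the uniform prior, but can be exponential for a fixed penalty per reticulation.

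## 1 Introduction

Evolutionary histories that involve hybridization or gene transfer are modelled by phylogenetic networks. Bayesian methods explore these networks with a Markov chain that changes one edge at a time. The usual rearrangement moves connect the space of networks [6, 8, 9], so such chains converge. Connectivity does not tell us how long they must be run.

### 1.1 Correcting for Symmetries

Van Iersel, Janssen, Jones, Murakami and Reichling [18] observed that the standard chain undersamples a network $N$ by the factor $|\mathrm{Aut}(N)|$, and derived acceptance probabilities that remove this bias. They asked for results on mixing times [18, Section 4.2]. They also conjectured that, for a fixed number of leaves, a random network is symmetric with probability tending to one as the number of reticulations grows [18, Section 4.1]. In the opposite regime, with $n$ leaves and a small number $k$ of reticulations, Batle [2] showed that this probability is $k(k-1)/(4n^3)$ to leading order.

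The correction is a real obstacle to proving rapid mixing. It multiplies the weights of some states by exponentially large factors, and highly symmetric networks may have very few distinct neighbours. For general group actions, natural chains that sample orbits uniformly can be exponentially slow [7].

### 1.2 Mixing Times

For phylogenetic trees with the uniform distribution, polynomial bounds are due to Aldous [1], Schweinsberg [16], Diaconis and Holmes [4], and Spade, Herbei and Kubatko [17]. No such bound can hold for all posteriors [15]. We know of no published bound for the corrected chain on networks.

### 1.3 Our Contribution

Consider binary networks with $n\ge2$ leaves, $k\ge0$ reticulations and no parallel edges. They have $s=2n+3k-1$ edges.

- For every target that changes by a bounded factor per move, the correction multiplies the relaxation time by at most $s^{O(1)}$. Moreover, symmetric networks have probability tending to zero as $s\to\infty$, whatever the relation between $n$ and $k$ (Theorem 1).
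- For the uniform target, the corrected chain mixes in $s^{O(1)}\log(1/\varepsilon)$ steps from every starting network. This holds for rSPR, Tail, Head, rNNI and $\mathrm{Tail}_1$ moves whenever they connect the space (Theorem 2).
- With vertical moves and a prior that depends only on the reticulation number, the relaxation time is, up to a polynomial factor, the depth of the deepest valley in the distribution of that number (Theorem 3).

The main new tool is Proposition 1, which breaks a symmetry by rewiring a small part of a network. It is a switching argument in the tradition of McKay and Wormald [14]. However, it works directly with isomorphism classes and bounds the weight arriving at every single network.

We also use path comparison [5], rapid mixing for linear extensions [3, 10, 19], and a depth-first encoding of networks. That encoding extends the correspondence between trees and matchings used in [4], and is close to the postorder encoding of Lin, Liu and Liu [12].

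## 2 Preliminaries

This section fixes the networks, moves and chains that we study, and reduces relaxation times to a Poincaré inequality.

### 2.1 Phylogenetic Networks

**Definition 1.** A *multinetwork* is a directed acyclic multigraph with one *root* (indegree 0, outdegree 1), with $n\geq 2$ *leaves* (indegree 1, outdegree 0) labelled $1,\dots,n$, and otherwise only *tree nodes* (indegree 1, outdegree 2) and *reticulations* (indegree 2, outdegree 1). A pair of parallel edges is a *bubble*. It is the *top bubble* if its tail is the child of the root. A *network* is a multinetwork without bubbles.

Isomorphisms act on nodes and edges and preserve the leaf labels. In particular, exchanging the two edges of a bubble is an automorphism. We write $\mathcal N=\mathcal N(n,k)$ and $\mathcal M=\mathcal M(n,k)$ for the sets of isomorphism classes of networks and multinetworks with $n$ leaves and $k$ reticulations. Their members have $m=n+k-1$ tree nodes and $s=2n+3k-1\le 3m$ edges.

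We write $A\preceq B$ if $A\le s^{C}B$, where $C$ depends only on the constants in the statement at hand. "Polynomial" always means polynomial in $s$.

### 2.2 Rearrangement Moves

Let $e$ be an edge whose tail $u$ is a tree node. To *prune* $e$ at its tail, detach it from $u$ and suppress $u$. This leaves $e$ with a *free end*. A *tail move* prunes $e$ and attaches the free end to a new node subdividing another edge, provided that the result is acyclic. A *head move* does the same with a head that is a reticulation.

A *move*, or rSPR move, is a tail or head move. It has *distance one* if its target edge shares an endpoint with the edge created by the suppression. The rNNI and $\mathrm{Tail}_1$ moves are the rSPR and tail moves of distance one.

We write $N\sim N'$ if $N\neq N'$ and they differ by a move. The resulting distances within $\mathcal M$ and within $\mathcal N$ are $d_{\mathcal M}$ and $d_{\mathcal N}$. To *lift* an edge is to move its tail to the root edge. To *drop* an edge is to move its head to the edge entering leaf 1. Neither operation creates a directed cycle.

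We use two known facts. First, rSPR moves connect $\mathcal N$ [6, 9]. Second, suppose that $k\ge1$ and $(n,k)\ne(2,1)$. Then, within $\mathcal N$, each head move can be replaced by a bounded number of tail moves, and vice versa [8].

**Observation 1.** A multinetwork has at most $2s^2$ neighbours, and a move creates or destroys at most four bubbles. If $N$ and $N'$ differ by a move, or by the insertion or deletion of an edge, then $|\mathrm{Aut}(N)|\preceq|\mathrm{Aut}(N')|$.

*Proof.* A move is specified by two edges and an endpoint, and it replaces at most four edges. The automorphisms of $N$ that fix the edges specifying the change form a subgroup of index at most $s^2$. This subgroup embeds in $\mathrm{Aut}(N')$. ∎

### 2.3 Markov Chains

A *weight* is a positive function on $\mathcal N$ or $\mathcal M$. We normalise weights only when speaking of probabilities. For a weight $w$, put $w^\circ(N)=w(N)/|\mathrm{Aut}(N)|$.

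**Definition 2.** A weight $w$ is *$\Lambda$-smooth* if $w(N)\le\Lambda w(N')$ whenever $N\sim N'$.

The uniform weight is smooth. So is any weight that gives a fixed reward or penalty to each cherry, triangle, or other connected pattern of bounded size.

Call a move type *admissible* if it is one of rSPR, Tail, Head, rNNI and $\mathrm{Tail}_1$ and it connects $\mathcal N$. Following [18], a proposal chooses a moving edge and a target edge uniformly at random. If both endpoints may move, it also chooses one of them uniformly. Proposals that are not moves of the chosen type to a network are rejected.

For a target weight $\pi$ on $\mathcal N$, the *corrected chain* accepts a move from $N$ to $N'$ with probability
$$\min\left(1,\frac{\pi(N')\,|\mathrm{Aut}(N')|}{\pi(N)\,|\mathrm{Aut}(N)|}\right).$$
It is reversible with respect to $\pi$ [18, Theorem 3]. The *uncorrected chain* omits the two group orders, so it is the corrected chain for the target $\pi^\circ$.

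The *relaxation time* $\tau$ of a chain is the inverse of its spectral gap. The *mixing time* $t_{\rm mix}(\varepsilon)$ is the number of steps after which the total variation distance to stationarity is at most $\varepsilon$ from every starting state. We ignore chains with only one state.

For a weight $w$ and a real function $f$ on the same set, put
$$V_w(f)=\min_{a\in\mathbb R}\sum_Nw(N)(f(N)-a)^2,\qquad E_w(f)=\sum_Nw(N)\sum_{N'\sim N}(f(N)-f(N'))^2,$$
where $N$ and $N'$ range over that set. Let $\gamma(w)$ be the least constant such that $V_w\le\gamma(w)E_w$.

Call a family of paths *good* for $w$ if:

- the paths have polynomial length;
- each state lies on polynomially many of them;
- $w(N)\preceq w(Y)$ whenever $Y$ lies on a path starting at $N$.

Applying Cauchy–Schwarz along each path of a good family gives
$$\sum_{\text{paths from }N\text{ to }N'}w(N)(f(N)-f(N'))^2\preceq E_w(f).\tag{1}$$
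On the right, only the moves used by the paths are needed.

Suppose that $w(N)\preceq w(N')$ for all $N\sim N'$. By Observation 1, a family of simple paths is then good if it has at most one path per ordered pair and each path stays within bounded distance of its start.

**Lemma 1.** Let $w$ be a weight on $\mathcal N$ with $w(N)\preceq w(N')$ for all $N\sim N'$. For every admissible move type, the corrected chain with target $w$ satisfies $\gamma(w)\preceq\tau\preceq\gamma(w)$.

*Proof.* For bounded $s$ this follows from connectivity, so assume that $s$ is large. By Observation 1, every valid move of the chosen type has transition probability between $s^{-O(1)}$ and 1. By the variational formula for the spectral gap, it suffices to replace rSPR moves by a good family of paths of the chosen type. For Tail and Head, the replacements from [8] do this.

For $\mathrm{Tail}_1$, and hence for rNNI, it remains to replace a tail move from $N$ to $N'\neq N$. Let $e$ be the moving edge and $v$ its head. The pruned graph has no bubble. Otherwise, both $N$ and $N'$ would have $e$ attached to that bubble, and they would be isomorphic.

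The valid targets are therefore the edges $(x,y)$ such that $y\ne v$ and $x$ is neither $v$ nor a descendant of $v$. If $(x,y)$ is valid, then so is every in-edge of $x$. Hence the tail of $e$ can walk up to the root edge and down to its target by moves of distance one. Every network on the way is within one rSPR move of $N$. ∎

## 3 Parallel Edges

Our later constructions create bubbles, which the chains may not visit. Here we show that passing through multinetworks costs only a polynomial factor.

### 3.1 Avoiding Bubbles Locally

**Lemma 2.** For every $c$ there is a $c'$ such that any two networks with $d_{\mathcal M}\le c$ satisfy $d_{\mathcal N}\le c'$.

*Proof.* By connectivity, we may assume that $s$ is large in terms of $c$. Let $N_0,\dots,N_c$ be a sequence of moves in $\mathcal M$ between two networks. Call an edge of $N_i$ *active* unless it is present and untouched throughout the sequence. Then $N_0$ has at most $4c$ active edges. We will subdivide them with nodes borrowed from elsewhere, which we call *guards*.

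Of the $2m$ edges leaving tree nodes, at least $m$ enter a leaf or a reticulation. Degrees are bounded, so we can choose $4c2^c+1$ such edges at distance more than 20 from each other, from the root, and from all active edges. Their neighbourhoods are the same in every $N_i$. Prepare each chosen edge $(u,v)$ as follows.

1. If pruning it at $u$ would create a bubble, then the parent $p$ and the other child $x$ of $u$ are adjacent. Use $(p,x)$ in place of $(u,v)$. Pruning this edge at $p$ creates no bubble, because the other child of $p$ is a tree node.
2. If $v$ is a leaf, declare $u$ a guard.
3. Otherwise, lift $(u,v)$ and declare $v$ a guard. If pruning $(u,v)$ at $v$ would now create a bubble, then the other parent $p$ and the child $x$ of $v$ are adjacent. In that case, also lift $(p,x)$.

The lifted tails form a path below the root, which we call the *stem*. The second lift in step 3 creates no bubble, since one parent of $v$ is on the stem and the other is not. After that lift the same is true of $x$, so pruning at $v$ creates no bubble either.

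Thus the preparation stays within $\mathcal N$, whether it starts from $N_0$ or from $N_c$. Performing it in every $N_i$ gives a sequence of moves $N_0^*,\dots,N_c^*$, in which the edge below the stem takes the role of the root edge.

If the lowest stem node has a guard as a child, we leave that guard unused. Each other guard can be moved to any active edge, together with its edge to a leaf or from the stem, without creating a cycle or a bubble.

Place $2^c$ guards on each active edge of $N_0^*$. Then perform the $c$ moves, each time attaching the moving edge in the middle of the guards on the target edge. After $i$ moves, each active edge carries at least $2^{c-i}$ guards, so no bubble appears. Finally, return the guards and undo the preparation of $N_c$. The number of moves is bounded in terms of $c$. ∎

### 3.2 Extending Functions to Multinetworks

**Lemma 3.** There is an absolute constant $c_0$, and for each $N\in\mathcal M$ a random network $\phi(N)\in\mathcal N$, with the following properties.

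(a) If $N\in\mathcal N$, then $\phi(N)=N$.

(b) Each network is a possible value of $\phi(N)$ for polynomially many $N$, and always $|\mathrm{Aut}(\phi(N))|\preceq|\mathrm{Aut}(N)|$.

(c) If $N\sim N'$, there is a coupling in which $d_{\mathcal N}(\phi(N),\phi(N'))\le c_0$.

*Proof.* Prune one edge of each bubble at its tail. Attach the free ends along the root edge in uniformly random order, so that they form a stem. Call the result $\psi(N)$.

Its only possible bubble leaves the lowest stem node. If this is the top bubble, drop one of its edges. If it is another bubble, lift one of its edges. As $n\ge2$, the result $\phi(N)$ is a network. Property (a) is clear.

We can recover $N$ from $\psi(N)$ and the edge below the stem. The automorphisms of $\psi(N)$ that fix this edge also fix the stem, and so they embed in $\mathrm{Aut}(N)$. Together with Observation 1, this proves (b).

For (c), call a bubble *common* if the move from $N$ to $N'$ involves neither of its edges. Couple the two random orders so that they agree on the common bubbles. Process only the common bubbles, in both $N$ and $N'$. Each of them is replaced by a single node receiving an edge from the stem, so the two results still differ by one move.

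Each remaining bubble is processed by one tail move to the appropriate position on the stem, and there are at most four such bubbles on either side. Hence $d_{\mathcal M}(\phi(N),\phi(N'))$ is bounded, and Lemma 2 applies. ∎

Let $\pi$ be a weight and $f$ a function on $\mathcal N$. Extend them to $\mathcal M$ by
$$\tilde\pi(N)=\min\{\pi(A):A\text{ is a possible value of }\phi(N)\},\qquad\tilde f(N)=\mathbb E\,f(\phi(N)).$$

**Lemma 4.** If $\pi$ is $\Lambda$-smooth, then $\tilde\pi$ is $\Lambda^{c_0}$-smooth, and
$$E_{\tilde\pi}(\tilde f)\preceq E_\pi(f),\qquad E_{\tilde\pi^\circ}(\tilde f)\preceq E_{\pi^\circ}(f).$$

*Proof.* Smoothness follows from Lemma 3(c). Apply Jensen's inequality to the coupling in (c), and then use (b) and $\tilde\pi(N)\le\pi(\phi(N))$. This gives
$$E_{\tilde\pi}(\tilde f)\preceq\sum_{A\in\mathcal N}\pi(A)\sum_{A':\,d_{\mathcal N}(A,A')\le c_0}(f(A)-f(A'))^2.$$
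Now apply (1). The second inequality follows in the same way, since (b) gives $\tilde\pi^\circ(N)\preceq\pi^\circ(\phi(N))$. ∎

## 4 Symmetries and Relaxation Times

We now show that the weight of the symmetric networks can be moved away along short paths without accumulating anywhere.

### 4.1 Automorphism Groups

For a group $\Gamma$ acting on a graph, let $\mathrm{orb}(\Gamma)$ be its number of edge orbits. Passing to a subgroup of index $i$ multiplies this number by at most $i$. Part (a) of the next lemma is standard; compare [13] and [2, Lemma 3.3].

**Lemma 5.**

(a) If a directed acyclic multigraph has indegrees at most two, then the automorphisms fixing every sink form a 2-group. The same holds with outdegrees and sources.

(b) In a graph of maximum degree three, let $H$ be a connected subgraph with $h$ edges. The pointwise stabilizer of $H$ has index at most $3^h$ in the stabilizer of any node of $H$.

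(c) Every group of automorphisms of a multinetwork has at least $\log_2s$ edge orbits.

*Proof.* (a) An automorphism of odd order that fixes a node also fixes its in-edges. Working upwards from the sinks, it is the identity.

(b) Fix the edges of $H$ one at a time, each incident to a node that is already fixed. Each edge has at most three possible images.

(c) Automorphisms preserve directed distance from the root, and at most $2^j$ edges have their tail at distance $j$. ∎

We will also use that a 2-group of permutations of $t$ points has order at most $2^t$. This holds because $2^t$ does not divide $t!$.

### 4.2 Breaking a Symmetry

Partition $\mathcal M$ into three sets:

- $\mathcal B$ consists of the multinetworks with a bubble other than the top bubble;
- $\mathcal S$ consists of the remaining multinetworks in which some automorphism moves a node;
- $\mathcal A$ consists of all others.

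Every symmetric network lies in $\mathcal S$, and every member of $\mathcal A$ has at most two automorphisms. Let $\beta(N)$ be the number of bubbles of $N$.

**Proposition 1.** Let $w_0$ be a $\Lambda$-smooth weight on $\mathcal M$, and put $w(N)=(8\Lambda)^{-\beta(N)}w_0(N)$. There are probability distributions $Q(N,\cdot)$ on $\mathcal M$, for $N\in\mathcal B\cup\mathcal S$, such that every $N'\in\mathcal M$ satisfies
$$\sum_{N\in\mathcal B}w(N)Q(N,N')\le\tfrac14w(N'),\qquad\sum_{N\in\mathcal S}w(N)Q(N,N')\le\eta_s\,w(N').\tag{2}$$
Here $\eta_s$ depends only on $s$ and $\Lambda$, and $\eta_s\to0$ as $s\to\infty$. Moreover, the pairs with $Q(N,N')>0$ can be joined by a family of paths that is good for $w$.

*Proof.* By Observation 1, $w$ is smooth with a constant that depends only on $\Lambda$. The letter $C$ denotes constants that depend only on $\Lambda$ and may change from line to line.

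For $N\in\mathcal B$, obtain $N'$ by lifting an edge of a bubble other than the top bubble. This removes one bubble and creates none, so $w(N)\le w(N')/8$. Given $N'$, the lifted edge is one of the two edges leaving the child of the root, and it determines $N$. This proves the first inequality in (2).

For each $N\in\mathcal S$, we fix a representative and make the following choices once. The automorphisms that fix the edges of the top bubble, if there is one, form a non-trivial 2-group that acts faithfully on the nodes. Choose an involution $\sigma$ in this group. From now on, *moved* and *fixed* refer to $\sigma$. By acyclicity, $\sigma$ never maps a node to a proper ancestor or descendant of itself.

Choose a moved node $z$ whose proper ancestors are all fixed. Each parent of $z$ is then a tree node with children $z$ and $\sigma z$. A *descent* is a directed path from $z$ whose last node is fixed and whose other nodes are moved. Since leaves are fixed, every out-edge of $z$ starts a descent.

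Let $q$ be the number of edge orbits of the stabilizer $\mathrm{Aut}(N)_z$, and define $b$ by
$$(b-1)!<q^2\le b!.\tag{3}$$
Since $q\le s$, both $b!$ and $C^b$ are polynomial in $s$. By Lemma 5(c), we have $b\ge b_0(s)$ for some function $b_0(s)\to\infty$.

We distinguish two cases. In each, the output is $O(b)$ moves from $N$, and we prove that
$$\sum_NQ(N,N')\le\frac{C^b}{\sqrt{b!}},\tag{4}$$
where the sum is over all $N$ in that case with parameter $b$. Smoothness gives $w(N)\le C^bw(N')$. Summing over $b\ge b_0(s)$ then proves the second inequality in (2).

**Case 1: some descent has at least $2b$ moved nodes.**

Take a parent $v$ of $z$, and let $Z=(v,z_1,\dots,z_{2b+1})$ follow this descent from $z_1=z$. The $4b$ nodes $z_i$ and $\sigma z_i$ with $i\le2b$ are distinct. They also differ from the last nodes of $Z$ and $\sigma Z$.

Select $b$ nodes of the same type among $z_1,\dots,z_{2b}$. Let $e_1,\dots,e_b$ be their incident edges outside $Z$, in order along $Z$. Prune these edges at the selected nodes, and prune $\sigma e_1,\dots,\sigma e_b$ at the images of those nodes. Call the resulting graph $R$ the *frame*. It has either $2b$ free tails or $2b$ free heads.

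Choose a uniformly random order of the free ends. In that order, attach free tails along the root edge, or free heads along the edge entering leaf 1. Let $Q(N,\cdot)$ be the law of the result. The result is reached from $N$ by $2b$ lifts or $2b$ drops.

Let $\Gamma$ be the group of automorphisms of $R$ that fix the root and the leaves. If the free ends are tails, then all sinks of $R$ are leaves. If they are heads, then the root is the only source. In both cases, $\Gamma$ is a 2-group by Lemma 5(a). Hence the permutation group $\bar\Gamma$ that it induces on the free ends satisfies
$$|\bar\Gamma|\le4^b.\tag{5}$$

The pointwise stabilizer of $Z\cup\sigma Z$ has index at most $C^b$ in $\mathrm{Aut}(N)_z$, and it acts on $R$. By (3),
$$\mathrm{orb}(\Gamma)\le C^bq\le C^b\sqrt{b!}.\tag{6}$$

We now count the multinetworks $N$ that have a given frame $R$. Note that $\sigma$ induces an element of $\Gamma$. Up to isomorphism, $N$ is determined by the following data.

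- The in-edge of $v$, up to the action of $\Gamma$. By (6), there are at most $C^b\sqrt{b!}$ choices.
- The two directed paths from $v$ that remain of $Z$ and $\sigma Z$, and the positions of the suppressed nodes on them. There are at most $C^b$ choices.
- The action of $\sigma$ on the free ends. By (5), there are at most $4^b$ choices.
- The sequence $e_1,\dots,e_b$, which contains one edge from each pair exchanged by $\sigma$. There are $2^bb!$ choices.

Thus at most $C^b(b!)^{3/2}$ multinetworks have frame $R$.

Given $N'$ and $b$, the frame and the order of its free ends are determined by a path of $2b+1$ edges, running down from the root or up from leaf 1. So there are at most $C^b$ possible ordered frames. By (5), each of them arises, up to isomorphism, from at most $4^b$ of the $(2b)!$ orders. Since $(2b)!\ge(b!)^2$, we get
$$\sum_NQ(N,N')\le\frac{C^b(b!)^{3/2}}{(2b)!}\le\frac{C^b}{\sqrt{b!}}.$$

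For each pair $(N,N')$, use one of the sequences of lifts or drops as its path. Suppose that $Y$ lies on such a path. We recover $R$ from $Y$ by specifying $b$, the edges already moved, the node $v$, and the positions of the remaining selected nodes on two paths from $v$. This takes at most $s^{O(1)}C^b$ choices.

Given $R$, there are at most $C^b(b!)^{3/2}$ choices for $N$ and at most $(2b)!\le4^b(b!)^2$ choices for $N'$. All these numbers are polynomial, and $w(N)\le C^bw(Y)$. So the paths form a good family.

**Case 2: every descent has fewer than $2b$ moved nodes.**

A parent of $z$, a descent, and the image of that descent form an undirected cycle through $z$ with at most $4b$ edges. The node $z$ has either two distinct parents or two out-edges, so there are two different such cycles. Their union $H$ is connected, has at most $8b$ edges, and has cycle rank at least two.

Every undirected cycle in a multinetwork contains an edge from a tree node to a reticulation. To find one, follow the cycle from a node with two outgoing cycle edges to a node with two incoming ones. Deleting such an edge and suppressing its endpoints gives a multinetwork.

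Delete such an edge $e_1$ from a cycle of $H$. What remains of $H$ is connected and still contains a cycle. Delete such an edge $e_2$ from that cycle. We obtain some $R\in\mathcal M(n,k-2)$, and what remains of $H$ is still connected.

The edges of $R$ that meet this remainder form a connected subgraph $H'$ with $O(b)$ edges. We recover $N$ by inserting $e_2$ between two points of $H'$, and then $e_1$ between two points of $H'\cup e_2$. The node $z$ lies on $H'\cup e_2$.

Choose an edge $e$ of $H'$. Degrees are bounded, so $e$ lies in at most $C^b$ connected subgraphs of the size of $H'$. Hence a given pair $(R,e)$ arises from at most $C^b$ multinetworks $N$ with parameter $b$.

Let $q'=\mathrm{orb}(\mathrm{Aut}(R)_e)$. The pointwise stabilizer of $H'$ has index at most $C^b$ in $\mathrm{Aut}(R)_e$. Its elements extend to automorphisms of $N$ that fix $z$ and all inserted and subdivided edges. Therefore $q\le C^bq'+6$, and (3) gives
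$$1/q'\le C^b/\sqrt{b!}.\tag{7}$$

Choose an edge $e'$ uniformly from a set of representatives of these $q'$ orbits. Subdivide $e$ and $e'$, with the first new node above the second if $e=e'$. Put two further nodes directly below the root. Join the upper one to the node on $e$, and the lower one to the node on $e'$. Let $Q(N,\cdot)$ be the law of the result.

A given $N'$ arises from at most four triples $(R,e,e')$ up to isomorphism. Each triple is produced by at most $C^b$ multinetworks $N$, and by each of them with probability $1/q'$. So (7) implies (4).

Finally, both $N$ and $N'$ consist of $R$ and two inserted edges. Lifting and dropping these edges, the last inserted one first, takes both to the same multinetwork. Hence $d_{\mathcal M}(N,N')\le8$. The paths for this case and for $\mathcal B$ have bounded length, so they are good as well. ∎

### 4.3 The Cost of the Correction

**Theorem 1.** Fix $\Lambda\ge1$, and let $\pi$ be a $\Lambda$-smooth distribution on $\mathcal N(n,k)$.

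(a) The probability under $\pi$ of a non-trivial automorphism tends to zero as $n+k\to\infty$, uniformly in $n$, $k$ and $\pi$.

(b) For any admissible move type, the relaxation times $\tau$ of the corrected chain and $\tau^\circ$ of the uncorrected chain satisfy $\tau\le s^C\tau^\circ$, where $C$ depends only on $\Lambda$.

*Proof.* Apply Proposition 1 to $w_0=\tilde\pi$, which is smooth by Lemma 4. Then $w\le\tilde\pi$, and $w=\pi$ on $\mathcal N$. For bounded $s$, part (b) follows from connectivity, so we may assume that $\eta_s\le1/4$.

(a) Summing (2) over $N'$ gives $w(\mathcal B)\le w(\mathcal M)/4$ and $w(\mathcal S)\le\eta_sw(\mathcal M)$. Hence $w(\mathcal M)\le2w(\mathcal A)$.

A member of $\mathcal A\setminus\mathcal N$ becomes a network when we drop an edge of its top bubble. This map is injective, because the dropped edge joins the child of the root to the parent of leaf 1. By smoothness, $w(\mathcal A)=O(1)$. So the symmetric networks have probability at most $w(\mathcal S)=O(\eta_s)$.

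(b) Let $f$ be a function on $\mathcal N$, shifted to have mean zero under $\pi^\circ$. For $N\in\mathcal B\cup\mathcal S$, we have
$$\tilde f(N)^2\le\sum_{N'}Q(N,N')\left(\tfrac32\tilde f(N')^2+3\big(\tilde f(N)-\tilde f(N')\big)^2\right).$$
Multiply by $w(N)$ and sum over $N$. By (2) and (1),
$$\sum_{\mathcal B\cup\mathcal S}w\tilde f^2\le\tfrac34\sum_{\mathcal M}w\tilde f^2+s^{O(1)}E_w(\tilde f).$$
Rearranging and using Lemma 4, we obtain
$$V_\pi(f)\le\sum_{\mathcal M}w\tilde f^2\le4\sum_{\mathcal A}w\tilde f^2+s^{O(1)}E_\pi(f).$$

For $N\in\mathcal A$ we have $|\mathrm{Aut}(N)|\le2$, so $w(N)\preceq\pi^\circ(\phi(N))$. By Lemma 3(b),
$$\sum_{\mathcal A}w\tilde f^2\preceq V_{\pi^\circ}(f)\le\gamma(\pi^\circ)E_{\pi^\circ}(f)\le\gamma(\pi^\circ)E_\pi(f).$$
Thus $\gamma(\pi)\preceq1+\gamma(\pi^\circ)$. Lemma 1 applies to both $\pi$ and $\pi^\circ$, and every relaxation time is at least $1/2$. This proves (b). ∎

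For uniform $\pi$ and fixed $n$, part (a) disproves the conjecture from [18] stated in Section 1.1.

## 5 Rapid Mixing

In this section, we first bound the relaxation time of the uncorrected chain for the uniform target. Theorem 1 then transfers the bound to the corrected chain.

### 5.1 Multinetworks as Linear Extensions

Let $\mathcal W$ be the set of linear extensions of the poset with elements $t_1,\dots,t_m,p_1,\dots,p_m,r_1,\dots,r_k$ and relations
$$t_i<p_i,\qquad p_1<\dots<p_m,\qquad r_1<\dots<r_k,\qquad p_j<r_j.$$
We regard these linear extensions as words of length $2m+k=s-1$.

A word builds a multinetwork as follows. Start with a stack containing the root edge, and read the letters in order.

- At $t_i$, end the top edge in a new tree node. Replace it on the stack by one out-edge of that node, and set the other out-edge aside.
- At $p_i$, push the edge that was set aside at $t_i$.
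- At $r_j$, end the top two edges in a new reticulation, and replace them by its out-edge. The lower of the two is its *first* in-edge.

The relation $p_j<r_j$ ensures that two edges are available at $r_j$. At the end, attach the $1+m-k=n$ edges on the stack to the leaves $1,\dots,n$, from bottom to top. The result is an *ordered* multinetwork, meaning that each reticulation has a distinguished first in-edge.

**Lemma 6.** Each $N\in\mathcal M$ is built by exactly $2^k/|\mathrm{Aut}(N)|$ words. Two words that differ by an adjacent transposition build multinetworks that are equal or differ by one move.

*Proof.* Given an ordered multinetwork, define a *visit* of an edge with tail $u$ recursively.

- If $u$ is the root, do nothing.
- If $u$ is a reticulation, visit its two in-edges in order, and then write $r(u)$.
- If $u$ is a tree node reached for the first time, visit its in-edge, and then write $t(u)$.
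- If $u$ is a tree node reached for the second time, write $p(u)$.

Visit the edges entering the leaves $1,\dots,n$ in turn. Every edge is then visited exactly once. By acyclicity, the first visit through a tree node ends before the second begins, so $t(u)$ precedes $p(u)$. Number the tree nodes in the order of their $p$-letters, and the reticulations in the order of their $r$-letters.

The first visit to end is that of the root edge, and it corresponds to the initial stack. By induction, each visit has the net effect of pushing the visited edge. So the output lies in $\mathcal W$ and rebuilds the ordered multinetwork.

Conversely, take any prefix of a word, and visit the edges on its stack from bottom to top. This reproduces the prefix, by induction on its length: each of the three building rules matches the corresponding visiting rule. Hence words correspond bijectively to isomorphism classes of ordered multinetworks.

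An automorphism that preserves an ordering fixes everything, working upwards from the leaves. So $\mathrm{Aut}(N)$ acts freely on the $2^k$ orderings of $N$, which gives the count.

Suppose that a transposition involves some $t_i$. Prune the edge set aside at $t_i$ at its tail. The pruned graph depends only on the word with $t_i$ deleted. So the two multinetworks differ by at most a tail move.

Otherwise, the transposed letters are some $p_i$ and $r_j$. Let the stack end in $x,y$ before these letters, and let $p_i$ push $z$. One order merges $y$ with $z$, and the other merges $x$ with $y$. In both cases, pruning $y$ at its head leaves the stack ending in $x,z$. So the two multinetworks differ by at most a head move. ∎

### 5.2 Horizontal Moves

We use the following bound of Wilson [19, Table 1 and Section 6], which sharpens results of [3, 10]. Consider the linear extensions of a poset with $d\ge2$ elements. Choose two adjacent positions uniformly, and with probability $1/2$ transpose them if this is allowed. This chain has spectral gap at least $2/d^3$.

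**Theorem 2.** There is an absolute constant $C$ with the following property. For all $n\ge2$ and $k\ge0$ and every admissible move type, the corrected chain with uniform target on $\mathcal N(n,k)$ satisfies
$$\tau\le s^C\qquad\text{and}\qquad t_{\rm mix}(\varepsilon)\le s^C\log(1/\varepsilon)\quad(0<\varepsilon\le1/2).$$

*Proof.* Take $\pi\equiv1$, so that $\tilde\pi^\circ=1/|\mathrm{Aut}|$. Pull a function $F$ on $\mathcal M$ back to $\mathcal W$, and apply Wilson's bound. A word has fewer than $s$ adjacent transpositions, so Lemma 6 gives $V_{\tilde\pi^\circ}(F)\preceq E_{\tilde\pi^\circ}(F)$.

By Lemma 4, every function $f$ on $\mathcal N$ therefore satisfies
$$V_{\pi^\circ}(f)\le V_{\tilde\pi^\circ}(\tilde f)\preceq E_{\tilde\pi^\circ}(\tilde f)\preceq E_{\pi^\circ}(f).$$
By Lemma 1, the uncorrected chain has polynomial relaxation time. By Theorem 1(b), so does the corrected chain.

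A proposal whose moving edge and target edge coincide is rejected. So the chain stays put with probability at least $1/s$, and all its eigenvalues are at least $-1+2/s$. Also, $|\mathcal N|\le|\mathcal W|\le s!$. The standard spectral bound [11, Chapter 12] now gives
$$t_{\rm mix}(\varepsilon)\le\lceil\max(\tau,s)\log(s!/\varepsilon)\rceil.\qquad∎$$

### 5.3 Vertical Moves

Now consider all networks with $n$ leaves and at most $K\ge1$ reticulations, and put $s=2n+3K-1$. A $\mathrm{Vert}^+$ move inserts an edge between two new subdividing nodes, and a $\mathrm{Vert}^-$ move reverses this. The corrected chain proposes rSPR, $\mathrm{Vert}^+$ and $\mathrm{Vert}^-$ moves with probability $1/3$ each. It chooses the edges uniformly and accepts as in [18, Theorem 3].

Let the target $\pi$ give probability $a_k$ to each network with $k$ reticulations. Put
$$\rho_k=a_k|\mathcal N(n,k)|,\qquad D=\max_{0\le i\le j\le l\le K}\frac{\min(\rho_i,\rho_l)}{\rho_j}.$$
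Thus $D=1$ exactly when the distribution $\rho$ of the reticulation number is unimodal.

**Theorem 3.** Suppose that $s^{-c}\le a_{k+1}/a_k\le s^c$ for all $k<K$. Then the relaxation time of the corrected chain satisfies
$$D/2\le\tau\le s^CD,$$
where $C$ depends only on $c$.

*Proof.* Let $\mathcal E$ be the Dirichlet form of the chain. By Observation 1, every valid move has transition probability at least $s^{-O(1)}$. Let $f_k$ be the mean of a function $f$ on $\mathcal N(n,k)$. Applying Theorem 2 for each $k$ gives
$$\sum_k\sum_{N\in\mathcal N(n,k)}a_k(f(N)-f_k)^2\preceq\mathcal E(f).\tag{8}$$

Let $N^+$ be obtained from $N$ by inserting an edge from the root edge to the edge entering leaf 1. This is a valid move, and $N\mapsto N^+$ is injective. For $N\in\mathcal N(n,k)$, write
$$f_k-f_{k+1}=(f_k-f(N))+(f(N)-f(N^+))+(f(N^+)-f_{k+1}).$$
Square this, multiply by $a_k$, and sum over $N$. By (8), we get $\rho_k(f_k-f_{k+1})^2\preceq\mathcal E(f)$.

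For $i\le j<l$ we have $\rho_i\rho_l\le D\rho_j$. Hence
$$\sum_{i<l}\rho_i\rho_l(f_i-f_l)^2\le K^3D\sum_{j<K}\rho_j(f_j-f_{j+1})^2\preceq D\,\mathcal E(f).$$
The left-hand sides of this inequality and of (8) add up to the variance of $f$. This proves the upper bound.

The lower bound is trivial if $D=1$. Otherwise, let $i<j<l$ attain the maximum, and let $f$ be the indicator of having at most $j$ reticulations. Its variance is at least $\min(\rho_i,\rho_l)/2$, while $\mathcal E(f)\le\rho_j$. ∎

**Corollary 1.** For the uniform target, the relaxation time is polynomial for all $n$ and $K$. For $a_k\propto(256n)^{-k}$ and $K=768n$, it is at least $2^{n-1}$.

*Proof.* The injection $N\mapsto N^+$ shows that $\rho$ is non-decreasing for the uniform target, so $D=1$.

For the second target, let $T=(2n-3)!!=|\mathcal N(n,0)|$. The letters $t_i$ and $p_i$ have $(2m-1)!!$ valid orders, and there are at most $2^{2m+k}$ ways to place the letters $r_j$. With $k=n$, this gives $|\mathcal N(n,n)|\le T(128n)^n$. Hence $\rho_n\le2^{-n}\rho_0$.

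In any tree, we may subdivide both the root edge and the edge entering leaf 1 with $K$ nodes, and join the two sets by any matching. The resulting networks are distinct, so $|\mathcal N(n,K)|\ge T\,K!\ge T(256n)^K$. Hence $\rho_K\ge\rho_0$, and $D\ge2^n$. ∎

## 6 Discussion

We have shown that the symmetry correction of [18] costs at most a polynomial factor in relaxation time for every smooth target, and that the corrected uniform sampler mixes rapidly. Automorphism groups of graphs of bounded degree can be computed in polynomial time [13]. So the sampler of [18] can also be implemented with polynomial total running time.

When the number of reticulations varies, Theorem 3 reduces the question of rapid mixing to the shape of a one-dimensional distribution. Corollary 1 shows that a prior alone can cause exponentially slow convergence, without any data.

### 6.1 Open Questions

Our exponents are large and we have not tried to optimise them, so the bounds do not yet give practical burn-in lengths. The rate that our proof gives in Theorem 1(a) is also slow. It would be useful to know the true orders of both.

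Theorem 1 requires a constant smoothness parameter, which likelihoods from long alignments generally do not have. How fast may $\Lambda$ grow with $s$ before the correction can create a bottleneck?

Finally, our paths need not stay within the orchard or tree-based networks, which are also considered in [18]. We leave rapid mixing for these two classes open.
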